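# Optimal Partnership Contracts: An Elementary Proof and Existence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng (2004) characterized the second-best contracts of two risk-neutral partners who have two actions each and face two output levels, when payments may be negative and output may be left undistributed. We give a short proof of this characterization that needs neither duality nor formulas for boundary profiles. The proof also shows that in these games the optimum is always attained, either at a pure profile or at a profile that can be supported without discarding output. Separately, we derive Cheng's duality formula for finite partnerships directly from a linear program.

## 1 Introduction

Partners whose actions are hidden may gain by committing to discard output in some states, a possibility that goes back to Alchian and Demsetz (1972) and Holmström (1982). They may also gain by randomizing, as in Legros and Matthews (1993). Cheng (2004) allows both. His main result, Theorem 15, concerns games with two partners, two actions each and two output levels. It says that the best total payoff is found near a pure profile, or else on an explicit curve of profiles that have no incentive cost.

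Cheng's proof is the only one we know. It establishes a duality theorem and a boundary version of it, deduces four formulas for interior profiles and four rules for boundary profiles, and then compares regions of the strategy square.

We work with a contract and an equilibrium together. With the contract held fixed, any equilibrium can be replaced without loss by one that is pure or leaves both partners indifferent. The indifference conditions then determine the bonuses, so a single formula suffices, on the boundary as well as in the interior. Labeling the actions so that both first actions form a first-best profile settles the signs. No limits are taken, so "near a pure profile" improves to "at a pure profile". We impose no sign, monotonicity or full-support assumptions.

Several ingredients are borrowed. The formula in Lemma 3 is that of Cheng's Theorems 9 and 10, and the idea of exploiting its two slopes is also his. Step 2 of our proof is an instance of the standard fact that welfare in a bimatrix game is maximized at an extreme equilibrium; see Ahmadi and Zhang (2017, Lemma B.3). The comparison of bonuses in Step 3 resembles that of Babaioff, Feldman and Nisan (2010, Theorem 4.2), who study a principal and agents with limited liability. Everything we use from these sources is proved here.

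Section 2 sets out the model. Section 3 derives the duality formula and is not used afterwards. Section 4 proves two lemmas on two-by-two-by-two games, and Section 5 proves the characterization.

## 2 Contracts and Optimality

Partner $i$ has a finite action set $A_i$ and a cost function $v_i$. A mixed profile $\alpha$ induces a distribution $\pi(\alpha)$ over the output levels $y=(y_1,\dots,y_K)$. A *contract* pays partner $i$ a real amount $s_{ik}$ when output is $y_k$, subject to
$$\sum_i s_{ik}\le y_k\quad\text{for all }k. \tag{1}$$
Partner $i$'s payoff is $\pi(\alpha)\cdot s_i-v_i(\alpha_i)$. The contract *supports* $\alpha$ if $\alpha$ is a Nash equilibrium for these payoffs.

A profile is *admissible* if no partner has a strictly cheaper strategy that leaves the distribution of output unchanged. For admissible $\alpha$, let $m(\alpha)$ be the supremum of the partners' total payoff over the contracts supporting $\alpha$. By (1), it is at most the surplus
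$$W(\alpha)=\pi(\alpha)\cdot y-\sum_i v_i(\alpha_i).$$
An admissible profile is *optimal* if it maximizes $m$.

## 3 Duality

The following statement covers Cheng's Theorems 4 and 5. We extend $\pi(\cdot,\alpha_{-i})$ and $v_i$ linearly to real vectors $\beta_i$ indexed by $A_i$.

**Theorem 1** *If $\alpha$ is admissible, then*
$$m(\alpha)=\min\Big(\eta\cdot y-\sum_i v_i(\beta_i)\Big),$$
*where the minimum is over probability vectors $\eta$ and real vectors $\beta_i$ such that, for all $i$,*
$$\sum_{a\in A_i}\beta_i(a)=1,\qquad \pi(\beta_i,\alpha_{-i})=\eta,\qquad \beta_i(a)\le 0\ \text{ whenever }\alpha_i(a)=0 .$$

**Proof.** Treat the equilibrium payoffs $u_i$ as free variables alongside $s$. Then $m(\alpha)$ is the value of the linear program that maximizes $\sum_i u_i$ subject to (1) and
$$\pi(a,\alpha_{-i})\cdot s_i-u_i\le v_i(a)\quad(a\in A_i),\qquad\text{with equality if }\alpha_i(a)>0. \tag{2}$$

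The program is bounded by $W(\alpha)$. It is also feasible, by the argument of Cheng's Theorem 3. If partner $i$'s incentive constraints $(\pi(a,\alpha_{-i})-\pi(\alpha))\cdot s_i\le v_i(a)-v_i(\alpha_i)$ had no solution, Farkas's lemma would give a convex combination of them with zero left side and negative right side, contrary to admissibility. Subtracting a large constant from all payments then secures (1).

Give (1) the multipliers $\eta\ge0$ and (2) the multipliers $-\beta_i(a)$. The dual constraint for $u_i$ is $\sum_a\beta_i(a)=1$, and that for $s_i$ is $\pi(\beta_i,\alpha_{-i})=\eta$. Together they make the entries of $\eta$ sum to one. The sign of $\beta_i(a)$ is restricted only where (2) is an inequality. The dual is therefore the stated problem, and linear programming duality applies. ■

Cheng's further constraint, that $\beta_i(a)\ge1$ when $\alpha_i(a)=1$, follows from those above.

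## 4 Two-by-Two-by-Two Games

From now on there are two partners, two actions each and two output levels. Write a profile as $\alpha=(p,q)\in[0,1]^2$, where $p$ and $q$ are the probabilities of the first actions. Let $\pi_{jk}$ be the probability of $y_1$ under actions $j$ and $k$. Let the action costs be $c_1,c_2$ for partner 1 and $d_1,d_2$ for partner 2. Put
$$Y=y_1-y_2,\qquad c=c_1-c_2,\qquad d=d_1-d_2,\qquad \Pi=\pi_{11}+\pi_{22}-\pi_{12}-\pi_{21}.$$
The probability of $y_1$ and the surplus are
$$f=\pi_{22}+(\pi_{12}-\pi_{22})p+(\pi_{21}-\pi_{22})q+\Pi pq,\qquad W=y_2-c_2-d_2+Yf-cp-dq.$$
The slopes of $f$ in $p$ and in $q$ are
$$r_1(q)=\pi_{12}-\pi_{22}+\Pi q,\qquad r_2(p)=\pi_{21}-\pi_{22}+\Pi p .$$
Following Cheng, define
$$T(p,q)=Y-\frac{c}{r_1(q)}-\frac{d}{r_2(p)}\quad(\text{if }r_1r_2\ne0),\qquad L=\frac{\pi_{12}\pi_{21}-\pi_{11}\pi_{22}}{\Pi}\quad(\text{if }\Pi\neq0).$$

Incentives depend only on the *bonuses* $b_i=s_{i1}-s_{i2}$. Each partner's payoff is affine in his own probability, with slope
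$$g_1=b_1r_1(q)-c,\qquad g_2=b_2r_2(p)-d .$$
Thus $b=(b_1,b_2)$ supports $\alpha$ exactly when each partner with $g_i>0$ plays his first action and each partner with $g_i<0$ plays his second. With $t=Y-b_1-b_2$ and $t^\pm=\max(\pm t,0)$, put
$$V(\alpha,b)=W-ft^+-(1-f)t^- . \tag{3}$$

**Lemma 2** *A profile $\alpha$ is admissible if and only if some $b$ supports it. In that case $m(\alpha)$ is the maximum of $V(\alpha,b)$ over such $b$, and this maximum is attained.*

**Proof.** If $r_1\ne0$, every change in $p$ alters the distribution of output, and $b_1=c/r_1$ makes $p$ a best reply. If $r_1=0$, no change in $p$ alters it and $g_1=-c$ for every $b_1$, so $p$ is a best reply exactly when it minimizes cost. The same holds for partner 2, which proves the first claim.

Given $b$, the undistributed amounts $w_k=y_k-s_{1k}-s_{2k}\ge0$ satisfy $w_1-w_2=t$ and are otherwise free. The total payoff $W-fw_1-(1-f)w_2$ is largest at $w=(t^+,t^-)$, which gives (3). The supporting values of each $b_i$ form a closed interval, possibly unbounded. So do the resulting values of $t$, and the one nearest zero maximizes (3). ■

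**Lemma 3** *Suppose $\Pi\ne0$. Then*
$$r_1r_2=\Pi(f+L). \tag{4}$$
*There is a constant $C$ such that, at every profile with $r_1r_2\neq0$, the bonuses $b=(c/r_1,d/r_2)$ support the profile and give*
$$V=C+\min\{LT,\,(L+1)T\}. \tag{5}$$
*Moreover, $m=W=C$ at every profile with $T=0$.*

**Proof.** Identity (4) follows by expanding the product. It gives $(f+L)T=Y(f+L)-cr_2/\Pi-dr_1/\Pi$, and hence
$$W-(f+L)T=y_2-c_2-d_2-YL+\frac{c(\pi_{21}-\pi_{22})+d(\pi_{12}-\pi_{22})}{\Pi}=:C .$$
The stated bonuses make $g_1=g_2=0$ and $t=T$. So (3) equals $C+LT$ if $T\ge0$ and $C+(L+1)T$ if $T\le0$, which is (5). If $T=0$, then $V=W=C$, and $V\le m\le W$. ■

## 5 Second-Best Contracts

We now prove Cheng's Theorem 15, with the supremum attained.

**Theorem 4** *Every two-by-two-by-two partnership has an optimal profile. Either a pure profile is optimal, or $\Pi\neq0$, $-1<L<0$ and a profile with $T=0$ is optimal. In the latter case, every profile with $T=0$ is optimal and satisfies $m=W$.*

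**Proof.** Call $(\alpha,b)$ a *scheme* if $b$ supports $\alpha$. A scheme is *pure* if $\alpha$ is pure, and *tied* if $g_1=g_2=0$. One scheme *dominates* another if its value $V$ is at least as large.

We show that every scheme is dominated by a pure scheme or, when $\Pi\ne0$ and $-1<L<0$, by a tied scheme with $T=0$. The theorem then follows from Lemmas 2 and 3, because there are only four pure profiles and $m=W=C$ wherever $T=0$.

*Step 1: Labels.* Exchanging a partner's two actions preserves $T$ and, by (4), $L$. Exchanging the two outputs replaces $T$ by $-T$ and $L$ by $-1-L$. So the claim does not depend on labels.

Since $W$ is affine in each variable, some pure profile maximizes it. Label the actions so that this profile is $(1,1)$. Then
$$Yr_1(1)\ge c,\qquad Yr_2(1)\ge d .$$
If $c\le0$, the bonuses $(0,Y)$ support $(1,1)$ with $t=0$. This pure scheme has value $\max W$ and dominates every scheme. If $d\le 0$, the bonuses $(Y,0)$ do the same. We may therefore assume $c,d>0$. Then $Y\ne0$, and we label the outputs so that $Y>0$. Hence
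$$c,\ d,\ r_1(1),\ r_2(1)>0. \tag{6}$$

*Step 2: Reduction to tied schemes.* Take a scheme that is neither pure nor tied, say with $g_2\ne0$; the case $g_1\neq0$ is symmetric. Then $q$ is pure, so $0<p<1$, and so $g_1=0$. With $b$ and $q$ fixed, $V$ is affine in $p$. Move $p$ in a direction in which $V$ does not fall, until $p$ becomes pure or $g_2$ vanishes. Along the way $g_1$ stays zero and $g_2$ does not change sign, so $b$ still supports the profile. We arrive at a dominating scheme that is pure or tied.

It remains to dominate a given tied scheme, at $(p,q)$ say. If $\Pi=0$, then $r_1$ and $r_2$ are constant, so its bonuses support every profile. As $V$ is affine in each of $p$ and $q$, some pure profile does at least as well. So let $\Pi\ne0$. Since $c,d>0$, the tied schemes are exactly those of Lemma 3, and their values are given by (5).

*Step 3: The case $L\ge0$ or $L\le-1$.* Since $0\le f\le1$, the numbers $L$, $L+1$ and all the values of $f+L$ lie weakly on the same side of zero. By (4) and (6), $\Pi(f+L)>0$ at $(1,1)$. Therefore
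$$\Pi L\ge0,\qquad \Pi(L+1)\ge0,\qquad r_1r_2\ge0\ \text{ at every profile}.$$
Applied at $(1,q)$ and $(p,1)$, the last inequality shows that the nonzero numbers $r_1(q)$ and $r_2(p)$ are positive. Thus in
$$T(1,1)-T(p,q)=\Pi\left[\frac{c(1-q)}{r_1(q)\,r_1(1)}+\frac{d(1-p)}{r_2(p)\,r_2(1)}\right]$$
the bracket is nonnegative. So both $LT$ and $(L+1)T$ are at least as large at $(1,1)$ as at $(p,q)$. By (5), the tied scheme at $(1,1)$ dominates.

*Step 4: The case $-1<L<0$.* Now (5) increases as $T$ approaches zero from either side. If $T$ vanishes at some profile, the tied scheme there dominates.

Suppose $T$ never vanishes, and hold $p$ fixed. On any interval where $r_1\neq0$, the function $T(p,\cdot)$ is continuous and strictly monotone, and it keeps its sign. Move $q$ in the direction in which $|T|$ falls. This motion cannot approach a zero of $r_1$, where $|T|$ tends to infinity, so $q$ reaches $0$ or $1$. Then move $p$ in the same way. By (5), the resulting pure tied scheme dominates. ■

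**Remark 5** An optimal contract is found by comparing at most five numbers. They are the values of $m$ at the admissible pure profiles, given by Lemma 2, together with $C$ if $\Pi\neq0$ and $T$ has a zero.

Two examples show that both kinds of candidate are needed, even when $-1<L<0$ and $T$ has a zero. Let
$$y_1=12,\quad y_2=c_2=d_2=0,\quad \pi_{11}=\tfrac23,\quad \pi_{12}=\pi_{21}=\tfrac12,\quad \pi_{22}=0 .$$
Then $L=-\frac34$ and $C=9-\frac32(c+d)$.

**Example 6** Let $c=1.5$ and $d=1.4$. This is Cheng's closing example, with $\pi_{21}=\frac12$ as his value of $L$ requires. Here $T(1,\frac14)=0$ and $C=4.65$. The profiles $(0,0)$, $(1,0)$ and $(0,1)$ have surpluses $0$, $4.5$ and $4.6$. Supporting $(1,1)$ requires $b_1\ge9$ and $b_2\ge8.4$, so $m(1,1)=5.1-5.4/3=3.3$. No pure profile is optimal.

**Example 7** Let $c=1$ and $d=2$. Then $T(\frac34,\frac34)=0$ and $C=4.5$. But the bonuses $(12,0)$ support $(1,0)$ with value $5$, so no profile with $T=0$ is optimal.
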